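# Almost Sure Direction-only Orientation Alignment of Leader-Follower Networks with Two-Way Cycles and Moving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Ahn and Kim aligned the body frames of stationary agents with that of a leader, almost globally, from mutual direction measurements on a class of acyclic graphs. We add to the pairwise terms of their law a Gaussian dither scaled by each agent's own error function, and allow every graph whose cycles consist of two-way links. For stationary agents and any positive gains, the network then aligns almost surely from every initial state if and only if, in each strongly connected component, the direction errors vanish only at alignment. For moving agents and switching links, under a damping condition, it aligns uniformly and exponentially in probability if and only if an excitation inequality holds. Both conditions are also necessary for broad classes of laws that use the same direction pairs. For stationary agents that satisfy the excitation inequality and share a clock, a second randomized law achieves almost sure alignment on every directed graph. Measurements are exact, the leader's orientation is constant, and no polynomial bound on the transient is claimed.

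## I. Introduction

Two agents in three-dimensional space that measure the direction to each other determine their relative orientation only up to a rotation about the line joining them. A network can remove this ambiguity through its other links. Orientation alignment asks for a distributed feedback that uses such measurements to bring every body frame to the frame of a leader.

Tran, Ahn and Kim [1], building on the localization scheme of [2], treated stationary agents on an acyclic graph. In their networks the first two agents observe common landmarks, and each later agent listens to two earlier agents that are not collinear with it. Their main theorem [1, Thm. 3] asserts almost global asymptotic alignment. Its proof uses an input-to-state lemma that asks for large, nearly isotropic gains. Boughellaba and Tayebi [3] gave a simpler almost globally stable observer for such graphs with two leaders, and left translating agents as an open extension. Presenza et al. [4] estimate poses on moving, switching, angle-rigid networks without mutual measurements, but their convergence is local and uses bearing rates and velocities. The recent almost global synchronization laws [5], [6] are restricted to trees.

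This work determines when pairs of mutual directions suffice for alignment from every initial state, once cycles and motion are allowed. Cycles invalidate the cascade argument of [1]–[3]. They also create stable misaligned states, even when the measurements determine all orientations (Proposition 2).

The contributions are the following. In the first two, every link that lies on a directed cycle is two-way, which covers all acyclic and all undirected graphs.

1. For stationary agents, we give a necessary and sufficient condition for almost sure alignment from every initial state (Theorem 1). The law works for all positive gains and unknown inertias. It stores no measurements, forms no orientation matrix, and sends the same messages as [1].
2. For moving agents and switching links, with enough damping, we give a necessary and sufficient condition for uniform exponential alignment in probability (Theorem 2). It holds on the networks of [1], and on trees whose link directions are persistently exciting.
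3. For stationary agents satisfying the latter condition, a second law handles one-way cycles as well (Theorem 3). It needs a common clock and a stored gain, and we prove convergence only, not Lyapunov stability.

Several ideas come from elsewhere. Randomization was used for global synchronization on the circle in [8]. Noise whose strength depends on the objective value appears in centralized optimization [9], [10], and the pattern of repeated visits followed by local capture is that of [9]. The additional difficulty here is that an agent knows only its own error, and loses its dither when that error vanishes or its links are down. Persistently exciting bearings were used for formation control in [7]. Our local analysis adapts the Łojasiewicz argument of [11]. The second law combines periodic decentralized gains [12], [13] with error-driven search [14], [15].

Section II formulates the problem. Section III presents the laws and their analysis, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

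## II. Preliminaries and Problem Formulation

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $u_1,u_2,u_3$ for the standard basis of $\mathbb R^3$. The hat map is defined by $\omega^\wedge v=\omega\times v$. The letters $c,C$ denote positive constants that may change from line to line. If $(\eta,q)$ is a continuous unit quaternion lift of a solution of $\dot R=R\omega^\wedge$, then
$$\dot\eta=-\tfrac12 q\cdot\omega,\qquad |\dot q|\le\tfrac12|\omega|,\qquad \|R-I\|^2=8|q|^2 .$$

### A. Graph Theory

The agents $1,\dots,n$ consist of one or more *leaders*, including agent 1, and of *followers*. An edge $(i,j)$ means that follower $i$ receives from agent $j\ne i$. Parallel edges are allowed, and a sum over $j\in\mathcal N_i$ runs over all edges $(i,j)$.

The *blocks* are the strongly connected components of the graph on the followers. We number them $\mathcal B_1,\dots,\mathcal B_\ell$ so that every edge leaving a block ends at a leader or in an earlier block.

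### B. Problem Formulation

The leaders share a constant orientation, unknown to the followers. We choose the global frame so that it equals $I$. Follower $i$ is a rigid body,
$$\dot R_i=R_i\omega_i^\wedge,\qquad J_i\dot\omega_i=(J_i\omega_i)\times\omega_i+\tau_i,\tag{1}$$
with $0\prec J_i\preceq\bar JI$. The model of [1] is the case $J_i=I$. The state of all followers is $x$, and
$$|x|^2:=\sum_i\big(\|R_i-I\|^2+|\omega_i|^2\big).$$

Each edge carries a unit vector $b_{ij}(t)$. Agent $i$ measures $\omega_i$ and $b^i_{ij}=R_i^\top b_{ij}$, and receives $b^j_{ji}=-R_j^\top b_{ij}$. On an ordinary edge, $b_{ij}$ is the direction from the position $p_i$ to the position $p_j$, and positions are distinct. As in [1], a third point seen by both agents and not collinear with them provides a parallel *landmark edge*, whose vector is the unit normal of the triangle. We put $P_{ij}=I-b_{ij}b_{ij}^\top$.

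Each edge also has a weight $k_{ij}(t)\ge0$, which is zero while the link is down, and $\sum_{j\in\mathcal N_i}k_{ij}\le\kappa$. The functions $b_{ij}$ and $k_{ij}$ are measurable and prescribed, so they do not depend on the orientations. The network is *stationary* if they are constant and all weights are positive.

**Assumption 1.** The edges inside each block come in pairs $(i,j),(j,i)$ with $b_{ji}=-b_{ij}$ and $k_{ji}=k_{ij}$.

The assumption is vacuous on acyclic graphs. It is dropped in Section III-D.

**Problem 1.** Determine the networks on which these measurements allow $|x(t)|\to0$ from every initial state, and find a law that achieves it.

## III. Orientation Alignment

### A. Error Functions

We use the error function and error vector of [1], without the virtual neighbor introduced there:
$$\Phi_i=\sum_{j\in\mathcal N_i}k_{ij}\,(1+b^j_{ji}\cdot b^i_{ij})=\frac12\sum_{j\in\mathcal N_i}k_{ij}\,|(R_i-R_j)^\top b_{ij}|^2,\qquad e_i=\sum_{j\in\mathcal N_i}k_{ij}\,b^j_{ji}\times b^i_{ij}.$$
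For a block $\mathcal B$ and $Q\in SO(3)^{\mathcal B}$, set $Q_j=I$ for $j\notin\mathcal B$ and define
$$\Psi_{\mathcal B}(t,Q)=\frac12\sum_{i\in\mathcal B}\sum_{j\in\mathcal N_i}w_{ij}k_{ij}\,|(Q_i-Q_j)^\top b_{ij}|^2,$$
where $w_{ij}=\frac12$ if $j\in\mathcal B$ and $w_{ij}=1$ otherwise. This is the error of the block when everything upstream is aligned.

**Definition 1.** A stationary network satisfies the *uniqueness condition* **(U)** if each $\Psi_{\mathcal B}$ vanishes only when all $Q_i=I$. A network satisfies the *excitation condition* **(E)** if there are $T,\mu>0$ such that
$$\int_t^{t+T}\Psi_{\mathcal B}(s,Q)\,ds\ \ge\ \mu\sum_{i\in\mathcal B}\|Q_i-I\|^2\qquad\text{for all }t\ge0,\ \mathcal B,\ Q.$$

For a stationary network, compactness shows that (E) amounts to (U) together with positive definite Hessians at $Q=I$.

**Lemma 1.** The following hold uniformly in $t$.

(i) $\Phi_i\le2\kappa$ and $|e_i|^2\le2\kappa\Phi_i$. Both $e_i$ and $\sqrt{\Phi_i}$ are Lipschitz in the orientations.

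(ii) Under Assumption 1, the body-frame gradient $g_i$ of $\Psi_{\mathcal B}$ with respect to $R_i$ equals $e_i$ evaluated with the earlier blocks aligned.

(iii) For $R_i=\exp\theta_i^\wedge$,
$$b^j_{ji}\times b^i_{ij}=P_{ij}(\theta_i-\theta_j)+O(|\theta|^2).$$
With $\theta_j=0$ outside $\mathcal B$,
$$\Psi_{\mathcal B}=\tfrac12\sum w_{ij}k_{ij}|P_{ij}(\theta_i-\theta_j)|^2+O(|\theta|^3).$$

(iv) Let $\tau_i=-k_\omega\omega_i+v_i$ with $k_\omega>0$. Put $\chi=k_\omega/(3\bar J)$ and $W_i=\frac12\omega_i^\top J_i\omega_i+\chi q_i^\top J_i\omega_i-2\chi k_\omega\eta_i$. Then
$$\dot W_i\le-\tfrac12k_\omega|\omega_i|^2+(\omega_i+\chi q_i)\cdot v_i,\tag{2}$$
$$|\omega_i(t)|\le Ce^{-c(t-t_0)}|\omega_i(t_0)|+C\int_{t_0}^te^{-c(t-s)}|v_i(s)|\,ds.\tag{3}$$

*Proof.* For (i), use $|b^j_{ji}\times b^i_{ij}|\le|b^j_{ji}+b^i_{ij}|$ and the Cauchy–Schwarz inequality, and note that $\sqrt{\Phi_i}$ is a seminorm of the matrices $R_j$.

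Turning $R_i$ at body rate $\omega$ changes $b^j_{ji}\cdot b^i_{ij}$ at rate $\omega\cdot(b^j_{ji}\times b^i_{ij})$. Paired edges have equal errors, so (ii) follows. Item (iii) follows from $R_i^\top b=b-\theta_i\times b+O(|\theta|^2)$.

For (iv), differentiation gives
$$\dot W_i=-k_\omega|\omega_i|^2+\chi q_i\cdot(J_i\omega_i\times\omega_i)+\chi\dot q_i\cdot J_i\omega_i+(\omega_i+\chi q_i)\cdot v_i .$$
The two middle terms total at most $\frac32\chi\bar J|\omega_i|^2$, which proves (2). The kinetic energy has derivative $-k_\omega|\omega_i|^2+\omega_i\cdot v_i$, which gives (3). ∎

### B. Proposed Alignment Law

Each follower applies
$$\tau_i=-k_\omega\omega_i-e_i+\Phi_i\,\xi_i(t),\qquad k_\omega>0.\tag{4}$$
The *dither* $\xi_i$ is a standard Gaussian vector in $\mathbb R^3$, redrawn whenever the agent's own rate-one Poisson clock rings. All clocks and draws are independent, and we write $|\xi|=\max_i|\xi_i|$. By (3), solutions exist for all time.

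The converse statements refer to two classes of laws, both of which contain (4).

**Definition 2.** A law is *admissible* if:

- $\tau_i$ depends causally on time, on exogenous random signals, on $\omega_i$, and on the weights and pairs $(b^i_{ij},b^j_{ji})$ for $j\in\mathcal N_i$;
- solutions are unique, block by block;
- a network that starts at rest with all agents, leaders included, in one orientation stays at rest, whatever that orientation is.

A law is *linearly bounded* if $|\tau_i|\le G(t)\big(|\omega_i|+\sqrt{\Phi_i}\big)$ for a fixed process $G\ge0$ with $\sup_t\mathbb E\,G(t)^2<\infty$.

Laws of either class may have memory and may be designed for the given graph and positions.

**Definition 3.** Alignment is *uniformly exponential in probability* if there is $\lambda>0$ such that, for all $r,\delta>0$, some $M$ satisfies
$$\mathbb P\Big(|x(t)|\le Me^{-\lambda(t-t_0)}|x(t_0)|\ \text{ for all }t\ge t_0\Big)\ge1-\delta$$
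for every $t_0\ge0$ and every initial state with $|x(t_0)|\le r$.

This implies that $|x(t)|=O(e^{-\lambda t})$ almost surely, from every initial state.

### C. Stability Analysis

*1) Reaching a neighborhood of alignment.* We first regard $\xi$ as a control input.

**Lemma 2.** Let Assumption 1 hold, together with (U) or (E). For all $r,\rho>0$ there are $S_0,S,\Lambda>0$ with the following property. Whenever $|x(t_0)|\le r$, there are $t_1\in[t_0+S_0,t_0+S]$ and a $\Lambda$-Lipschitz input $\xi^*$ on $[t_0,t_1]$, bounded by $\Lambda$, for which (4) gives $|x(t_1)|\le\rho$.

*Proof.* See Appendix A. ∎

**Lemma 3.** Under the same hypotheses, let
$$\sigma=\inf\{t\ge t_0:\ |x(t)|<\rho,\ |\xi(t)|<1\}.$$
For all $r,\rho,\delta>0$ there is $S^*$ such that $\mathbb P(\sigma\le t_0+S^*)\ge1-\delta$ whenever $|x(t_0)|\le r$. In particular, $\sigma<\infty$ almost surely.

*Proof.* See Appendix B. ∎

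*2) Local capture.* The next lemma is deterministic. It concerns inputs satisfying
$$|\xi(t)|\le A(1+t-t_0)^\gamma\qquad(t\ge t_0).\tag{5}$$

**Lemma 4.** Let Assumption 1 hold.

(i) Under (U), there are $\gamma,\alpha>0$ such that for all $A,\varepsilon>0$ there is $\rho>0$ for which (5) and $|x(t_0)|\le\rho$ imply
$$|x(t)|\le\min\{\varepsilon,\ C(1+t-t_0)^{-\alpha}\}.$$

(ii) Let (E) hold, and let either the network be stationary or $k_\omega^2>2\kappa\bar J$. There are $M_0,\lambda>0$ such that for every $A$ there is $\rho>0$ for which (5) with $\gamma=1$ and $|x(t_0)|\le\rho$ imply
$$|x(t)|\le M_0e^{-\lambda(t-t_0)}|x(t_0)|.$$

No constant depends on $t_0$.

*Proof.* See Appendix C. ∎

The dither satisfies (5) with high probability. Let $A\ge1$ and let $Z$ be standard Gaussian. Counting the expected number of offending draws shows that (5) fails with probability at most
$$n\,\mathbb P(|Z|>A)+n\int_0^\infty\mathbb P\big(|Z|>A(1+s)^\gamma\big)\,ds,\tag{6}$$
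which tends to zero as $A\to\infty$. Since $|\xi(\sigma)|\le1$, the strong Markov property gives the same bound with $\sigma$ in place of $t_0$.

*3) Stationary agents.*

**Theorem 1.** Consider a stationary network satisfying Assumption 1, with any inertias and any positive gains.

(i) Suppose (U) holds. There is $\alpha>0$ such that, under (4) and from every initial state, $|x(t)|=O(t^{-\alpha})$ almost surely. Moreover, for almost every dither path, alignment is Lyapunov stable and attracts almost every initial state.

(ii) If (U) fails, there is an initial state from which no admissible law achieves alignment.

*Proof.* (i) Take $\gamma,\alpha$ from Lemma 4(i). Given $\delta$, choose $A$ so that (6) is at most $\delta$, and take the corresponding $\rho$ for $\varepsilon=1$. By Lemma 3, $\sigma$ is finite. With probability at least $1-\delta$, (5) holds from time $\sigma$, and then $|x(t)|=O(t^{-\alpha})$. Since $\delta$ is arbitrary, this happens almost surely.

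Almost every path satisfies (5) for some $A$, so Lemma 4(i) gives stability. The attraction statement follows from Fubini's theorem.

(ii) Let $\Psi_{\mathcal B}(Q)=0$ with $Q\ne I$. Start at rest, with $R_i=Q_i$ in $\mathcal B$ and $R_i=I$ elsewhere. While $\mathcal B$ and the earlier blocks rest, each of their agents $i$ receives exactly the data it would receive if the whole network rested at orientation $R_i$. It therefore applies no torque. By uniqueness of solutions, these blocks rest forever. ∎

Thus almost any dither path, fixed once, gives a deterministic time-varying law that is almost globally asymptotically stable, the property sought in [1].

*4) Moving agents and switching links.*

**Theorem 2.** Let Assumption 1 hold, and let either the network be stationary or $k_\omega^2>2\kappa\bar J$. The following are equivalent.

(i) Condition (E) holds.

(ii) Under (4), alignment is uniformly exponential in probability.

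(iii) Under some linearly bounded law, alignment is uniformly exponential in probability.

*Proof.* (i)⇒(ii). Choose $A$ so that (6) with $\gamma=1$ is at most $\delta/3$, and take $\rho$ from Lemma 4(ii). If $|x(t_0)|\le\rho$, that lemma applies directly.

Otherwise take $S^*$ from Lemma 3 for $\delta/3$. With probability at least $1-\delta$, we have $\sigma\le t_0+S^*$ and (5) holds both from $t_0$ and from $\sigma$. On this event, (3) bounds $|x|$ on $[t_0,\sigma]$, and Lemma 4(ii) applies afterwards. Hence
$$|x(t)|\le M'e^{-\lambda(t-t_0)}\le (M'/\rho)\,e^{-\lambda(t-t_0)}|x(t_0)|,$$
where $M'$ does not depend on $t_0$ or $x(t_0)$.

(ii)⇒(iii). By Lemma 1(i), the law (4) is linearly bounded with $G=k_\omega+\sqrt{2\kappa}\,(1+|\xi|)$.

(iii)⇒(i). Take $M$ for $r=\sqrt{8n}$ and $\delta=1/4$, and choose $T>0$ with $Me^{-\lambda T}\le1/2$. Fix $t_0$, $\mathcal B$ and $Q$. Start at rest with $R_i=Q_i$ in $\mathcal B$ and $R_i=I$ elsewhere. By Markov's inequality, some realization satisfies both the exponential bound and
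$$\int_{t_0}^{t_0+T}G^2\,dt\le4T\sup_t\mathbb E\,G(t)^2 .$$
Along it, the earlier blocks stay aligned by Grönwall's inequality.

Put $D=\sum_{i\in\mathcal B}(\|R_i-Q_i\|+|J_i\omega_i|)$. The gyroscopic term in (1) is orthogonal to $J_i\omega_i$, and $\sqrt{\Phi_i}\le\sqrt{2\Psi_{\mathcal B}(t,Q)}+CD$. Therefore
$$\dot D\le C(1+G)D+CG\sqrt{\Psi_{\mathcal B}(t,Q)},\qquad D(t_0)=0.$$
The Grönwall and Cauchy–Schwarz inequalities give
$$D(t_0+T)^2\le C\int_{t_0}^{t_0+T}\Psi_{\mathcal B}(t,Q)\,dt,$$
with $C$ independent of $t_0$ and $Q$. On the other hand, $D(t_0+T)\ge|x(t_0)|-|x(t_0+T)|\ge|x(t_0)|/2$. This is (E). ∎

### D. Networks with One-Way Cycles

Now let the network be stationary and the graph arbitrary. The error vectors need no longer form a gradient, so the agents search for stabilizing gains. Follower $i$ applies
$$\tau_i=-k_\omega\omega_i-\sum_{j\in\mathcal N_i}K_{ij}(t)\,(b^j_{ji}\times b^i_{ij})+f_i .\tag{7}$$
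Its *parameter* consists of a vector $f_i\in\mathbb Q^3$ with $|f_i|\le1$ and of *schedules* $K_{ij}$. A schedule is a function of the common time that has an integer period, is constant on each interval $[m,m+1)$, and takes values among the rational $3\times3$ matrices of norm at most 1.

There are countably many parameters. Fix a distribution that gives each of them positive mass. Agent $i$ replaces its parameter by an independent draw at the rate
$$r_i=\Phi_i+\mathbf 1\{f_i\ne0\}\le1+2\kappa .$$

**Lemma 5.** In a stationary network satisfying (E), every block has schedules $K^*_{ij}$ for which its linearization at alignment, with $f_i=0$ and the earlier blocks aligned, is exponentially stable.

*Proof.* See Appendix D. ∎

**Theorem 3.** Consider a stationary network on any directed graph, satisfying (E), with any inertias and any $k_\omega>0$. Under (7), from every initial state and all initial parameters, almost surely there are only finitely many redraws and $|x(t)|\to0$.

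*Proof.* See Appendix E. ∎

## IV. Examples

**Proposition 1.**

(i) Suppose the agents can be ordered, leaders first, so that for some $T,\mu_0>0$ every follower $i$ satisfies
$$\int_t^{t+T}\sum_{j\in\mathcal N_i,\ j\text{ before }i}k_{ij}P_{ij}\,ds\succeq\mu_0I\qquad(t\ge0).$$
Then (E) holds, whatever other edges are present.

(ii) A stationary network with one leader and no landmark edge never satisfies (E).

(iii) Such a network satisfies (U) if all links between followers are two-way, the positions are not collinear, and the underlying bar framework is infinitesimally rigid in $\mathbb R^3$.

*Proof.* (i) A rotation $Q_i$ with unit axis $a$ satisfies $|(Q_i-I)^\top b_{ij}|^2=\frac12\|Q_i-I\|^2\,a^\top P_{ij}a$. Writing $Q_i-I=(Q_i-Q_j)+(Q_j-I)$ gives, for $i\in\mathcal B$,
$$\tfrac12\mu_0\|Q_i-I\|^2\le8\int_t^{t+T}\Psi_{\mathcal B}\,ds+2\kappa T\max_{j\text{ before }i}\|Q_j-I\|^2 .$$
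Induction along the order yields (E).

(ii) In the first block take $\theta_i=\varepsilon(p_i-p_1)$. All $P_{ij}(\theta_i-\theta_j)$ vanish, so $\Psi_{\mathcal B_1}=O(\varepsilon^3)$ by Lemma 1(iii).

(iii) Let $\Psi_{\mathcal B}(Q)=0$, and put $X_i=Q_i^\top$ and $p_1=0$. No edge joins two blocks, so $(X_i-X_j)(p_i-p_j)=0$ on every edge. For each $v$, the vectors $Q_iv$ therefore form an infinitesimal flex. By rigidity, the relation holds for all pairs $i,j$.

Taking $j=1$ gives $X_ip_i=p_i$, and then $X_ip_j+X_jp_i=p_i+p_j$. The inner product with $p_j$ gives $p_j\cdot X_ip_j=|p_j|^2$. So $X_i$ fixes every $p_j$, and $X_i=I$. ∎

Part (i) covers the networks of [1], with one landmark, and the agents need not know the order. It also covers a directed tree of moving agents in which $\int_t^{t+T}k_{ij}P_{ij}\,ds\succeq\mu_0I$ on every edge. In that case $n-1$ links and no landmarks suffice.

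Part (iii) covers generic placements of every 12-connected graph, since these are globally rigid, hence infinitesimally rigid, in $\mathbb R^3$ [17]. With symmetric weights, Theorem 1 aligns them without landmark edges. By part (ii) and Theorem 2, no linearly bounded law does so uniformly exponentially.

The next example shows why the dither in (4) is unbounded. Followers $4,5,6$ form a two-way triangle, and follower $i$ also listens to leader $i-3$, placed at $p_i+a_i$. Here $a_4=a_6=u_1$, $a_5=u_2$, and all weights equal 1. The placement $\mathcal P_\varepsilon$ has
$$p_4=u_3,\qquad p_5=2u_3,\qquad p_6=3u_3+\varepsilon u_1 .$$
Let $\mathcal P'$ be the mirror image of $\mathcal P_0$ in the horizontal plane.

**Proposition 2.** The placement $\mathcal P_\varepsilon$ satisfies (E) for small $\varepsilon>0$. Let each $\tau_i$ be a function of $t$, $\omega_i$ and the current direction pairs, locally Lipschitz in the measurements uniformly in $t$. If this law makes alignment locally uniformly asymptotically stable on $\mathcal P'$, then for small $\varepsilon$ it fails to align $\mathcal P_\varepsilon$ from an open set of initial states. This applies to (4) with any bounded $\xi$, including $\xi=0$.

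*Proof.* On $\mathcal P_0$ and $\mathcal P'$, a null vector of the Hessian of $\Psi$ has $\theta_i=t_ia_i$ and $t_4u_1=t_5u_2=t_6u_1$. It is therefore zero. The Hessian is thus positive definite there, and on $\mathcal P_\varepsilon$ for small $\varepsilon$. In particular, (4) with bounded $\xi$ is locally exponentially stable on $\mathcal P'$.

For $\varepsilon>0$, apply the last computation in Proposition 1(iii) to $X_4^{-1}X_i$ on the triangle. It shows that a zero of $\Psi$ has $Q_4=Q_5=Q_6$. This rotation fixes $u_1$ and $u_2$, so it is $I$. Hence (E) holds.

Let $H_i$ be the half-turn about $a_i$. It maps each direction of agent $i$ in $\mathcal P_0$ to the corresponding direction in $\mathcal P'$. In the variables $H_iR_i$, the closed loop on $\mathcal P_\varepsilon$ is therefore an $O(\varepsilon)$ perturbation of the closed loop on $\mathcal P'$. The latter takes a small ball about alignment into the ball of half the radius in a fixed time, staying near alignment meanwhile. For small $\varepsilon$, Grönwall's inequality shows that the perturbed system returns the ball into itself. From this ball, $R_i$ stays near $H_i$ forever. ∎

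**Remark 1.** Condition (U) includes computationally hard instances. Let $\zeta$ be the unique 3-coloring of a connected graph, up to permuting colors, where the colors are horizontal unit vectors $120^\circ$ apart. Build a network as follows.

- For each vertex $v$, put a follower in the horizontal plane near $-\zeta_v$, listening to a leader directly above it.
- For each edge $vw$, put a follower where the rays from $p_v$ and $p_w$ along $\zeta_v$ and $\zeta_w$ meet, with two-way links to both.
- For two adjacent vertices $v$, add a leader in the direction $\zeta_v$.

At a zero of $\Psi$, each $Q_v$ fixes $u_3$, and $v\mapsto Q_v^\top\zeta_v$ is a proper coloring that agrees with $\zeta$ on those two vertices. Hence $Q=I$, and (U) holds.

Orient each vertex follower so that $R_vu_1=\zeta_v$ and $R_vu_3=u_3$, and each edge follower so that it sees a fixed pair of directions. The measurements can then be written down from the graph alone, while the orientations reveal $\zeta$. Satisfiability reduces parsimoniously to 3-coloring up to color permutations [19], and solving uniquely satisfiable formulas in polynomial time implies $\mathrm{NP}=\mathrm{RP}$ [18]. So, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes the aligning rotations on all networks satisfying (U).

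## V. Conclusion

When cycles consist of two-way links, one additional random term extends direction-only alignment to every stationary network that any admissible law aligns from all initial states. With enough damping, the same law is uniformly exponential in probability on every moving network on which any linearly bounded law is. A randomized gain search handles one-way cycles for stationary networks satisfying (E).

One-way cycles remain open for moving agents, and for stationary networks that satisfy (U) but not (E). Measurement noise and torque saturation are not treated here.

## Appendix

### A. Proof of Lemma 2

Under (U), put $T=1$. For a time window $\mathcal I$ of length $T$ and constant follower orientations $Q$, define
$$F(\mathcal I,Q)=\sum_i\|Q_i-I\|^2\int_{\mathcal I}\Phi_i(t,Q)\,dt .$$

*Step 1: $F$ is bounded below, uniformly in $\mathcal I$, when $Q$ stays away from alignment.* The integrals of $\Phi_i$ and $\Psi_{\mathcal B}$ depend on the window only through the matrices $\int_{\mathcal I}k_{ij}b_{ij}b_{ij}^\top dt$, and they do so linearly. The closure of the set of these families of matrices is compact. At each of its points, paired edges have equal matrices, and the integrated $\Psi_{\mathcal B}$ vanishes only at $I$. It suffices to show that $F=0$ implies $Q=I$ at each such point.

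Suppose not, and let $\mathcal B$ be the first block containing some $Q_i\ne I$. Consider an edge $(i,j)$ with $i\in\mathcal B$.

- If $Q_i\neq I$, the integrated $\Phi_i$ vanishes, and so does the error of the edge.
- If $Q_i=I\ne Q_j$, then $j\in\mathcal B$. The paired edge has the same error, which vanishes by the first case.
- If $Q_i=Q_j=I$, the error is zero.

Thus the integrated $\Psi_{\mathcal B}$ vanishes at $Q$, a contradiction.

*Step 2: a high-gain input.* For a positive integer $N$, put $s_i=\omega_i+\chi q_i$ and $\xi_i^*=-Ns_i$. Lemma 1(i) gives $|s_i||e_i|\le\frac N2\Phi_i|s_i|^2+\kappa/N$. By (2),
$$\dot W_i\le-\tfrac12k_\omega|\omega_i|^2-\tfrac N2\Phi_i|s_i|^2+\kappa/N.\tag{8}$$
Each $W_i$ is bounded below. Integrating over $[t_0,t_0+(N+1)T]$ gives
$$\int\sum_i\big(|\omega_i|^2+\Phi_i|s_i|^2\big)\,dt\le C_r,$$
with $C_r$ independent of $N$ and $t_0$. On one of the last $N$ windows, say $\mathcal I$, the integral is at most $C_r/N$.

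Choose $t_1\in\mathcal I$ with $\sum_i|\omega_i(t_1)|^2\le C_r/(NT)$, and put $Q_i=R_i(t_1)$. On $\mathcal I$ we have $\|R_i-Q_i\|=O(N^{-1/2})$. Since $\chi q_i=s_i-\omega_i$ and $\Phi_i\le2\kappa$, also
$$\int_{\mathcal I}\Phi_i\|R_i-I\|^2dt=O(1/N).$$
Hence $F(\mathcal I,Q)=O(N^{-1/2})$. By Step 1, $|x(t_1)|\le\rho$ for some $N=N(r,\rho)$.

Take $S_0=T$ and $S=(N+1)T$. Inequality (8) bounds $\omega_i$ on $[t_0,t_1]$. This bounds $\xi^*$, and then (1) bounds its derivative. ∎

### B. Proof of Lemma 3

The pair $(x,\xi)$ is a Markov process. Fix $r'$, and suppose $|x(t)|+|\xi(t)|\le r'$ at a deterministic time $t$. Take $t_1\le t+S$ and $\xi^*$ from Lemma 2 for $r'$ and $\rho/2$.

Divide $[t,t_1]$ into $m$ equal cells. Consider the event that every clock rings exactly once in every cell, that the draws in the last cell have norm less than 1, and that every other draw lies within $1/m$ of the value of $\xi_i^*$ at the start of its cell. Cell lengths lie in $[S_0/m,S/m]$ and $|\xi^*|\le\Lambda$, so this event has probability at least some $p>0$, uniformly in $t$ and the state.

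On this event, $|\xi|\le\max(r',\Lambda+1)$ and $\int_t^{t_1}|\xi-\xi^*|=O(1/m)$. For a sufficiently large fixed $m$, (3) and Grönwall's inequality give $|x(t_1)|<\rho$. Also $|\xi(t_1)|<1$. Thus $\sigma\le t+S$ with conditional probability at least $p$.

By (3), $\mathbb E(|x(t)|+|\xi(t)|)\le C_r$ for all $t\ge t_0$. Put $r'=4C_r/\delta$, and call a time *good* if $|x|+|\xi|\le r'$ there. Each fixed time is bad with probability at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$, at least $N$ of the times $t_0+jS$, $0\le j<2N$, are good. The probability that the first $N$ good times are all followed by failure is at most $(1-p)^N$. Choose $N$ to make this at most $\delta/2$, and put $S^*=2NS$. ∎

### C. Proof of Lemma 4

*(i)* Fix the block $\mathcal B_m$. Write $\Psi$ for its error function, $g$ and $\omega$ for its stacked gradients and velocities, and $J=\operatorname{diag}(J_i)$. Let $y=\sum\|R_j-I\|$, summed over the earlier blocks. By Lemma 1,
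$$J_i\dot\omega_i=J_i\omega_i\times\omega_i-k_\omega\omega_i-g_i+h_i,\qquad |h|\le C\big(y+|\xi|(\Psi+y^2)\big).$$
Moreover $|g|^2\le C\Psi\le C$ and $|\dot g|\le C|\omega|$. For small $\epsilon>0$, the function
$$E_m=\Psi+\tfrac12\omega^\top J\omega+\epsilon\,g^\top J\omega$$
is comparable to $\Psi+|\omega|^2$, and
$$\begin{aligned}\dot E_m&\le-(k_\omega-C\epsilon)|\omega|^2-\epsilon|g|^2+\epsilon k_\omega|g||\omega|+(|\omega|+\epsilon|g|)|h|\\&\le-c(|\omega|^2+|g|^2)+C|h|^2 .\end{aligned}$$

The function $\Psi$ is real analytic on a compact manifold and has a single zero. The Łojasiewicz inequalities [16, Sec. 6] give $\beta\in(1,2)$ and $\nu\ge1$, which we take common to all blocks, such that for small $\Psi$
$$|g|^2\ge c\,\Psi^\beta,\qquad \Psi\ge c\Big(\sum_{i\in\mathcal B_m}\|R_i-I\|^2\Big)^\nu .$$
For small $E_m$ it follows that
$$\dot E_m\le-cE_m^\beta+C\big(y^2+|\xi|^2(E_m^2+y^4)\big).\tag{9}$$

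Put $a_m=(2\nu)^{1-m}$, $\gamma=(2-\beta)a_\ell/4$, and $u=L+t-t_0$ with $L\ge1$ large. Choose $\rho$ so that $E_m(t_0)<L^{-a_m}$ for all $m$. We claim that $E_m<u^{-a_m}$ for all $m$ and $t$.

Consider the first time at which equality holds for some $m$. There $y^2\le Cu^{-2a_m}$. After (5) is inserted, the right side of (9) is continuous in $t$, and at that time it is at most
$$-c\,u^{-\beta a_m}+C(1+A^2)\,u^{2\gamma-2a_m}.$$
We have $2\gamma-2a_m<-\beta a_m$ and $-a_m-1<-\beta a_m$. For $L\ge L_0(A)$, this bound is therefore strictly below $\frac{d}{dt}u^{-a_m}$. So $E_m-u^{-a_m}$ decreases just before it first reaches zero, which is impossible.

Consequently $|x(t)|\le C(L+t-t_0)^{-\alpha}$ with $\alpha=a_\ell/(2\nu)$. Enlarging $L$ makes this at most $\varepsilon$.

*(ii)* In exponential coordinates, the closed loop is a linear system plus a remainder $O((1+|\xi|)|x|^2)$. The linear system is block triangular with bounded coefficients. Its diagonal blocks are
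$$\dot\theta=\omega,\qquad J\dot\omega=-k_\omega\omega-\mathcal L(t)\theta,\qquad \theta^\top\mathcal L\theta=\sum w_{ij}k_{ij}|P_{ij}(\theta_i-\theta_j)|^2 .$$
By Assumption 1, $\mathcal L$ is symmetric and $0\preceq\mathcal L\preceq2\kappa I$. By (E) and Lemma 1(iii), $\int_t^{t+T}\mathcal L\succeq4\mu I$.

In the stationary case $\mathcal L\succ0$, and this damped oscillator is exponentially stable. Otherwise put
$$V=\tfrac12|k_\omega\theta+J\omega|^2+\tfrac12\bar J\,\omega^\top J\omega,\qquad d^2=\theta^\top\mathcal L\theta,\quad d\ge0.$$
Since $k_\omega^2>2\kappa\bar J$,
$$\dot V\le-k_\omega d^2-k_\omega\bar J|\omega|^2+2\bar J\sqrt{2\kappa}\,d\,|\omega|\le-c(d^2+|\omega|^2).$$
Let $D=\int_t^{t+T}(d^2+|\omega|^2)$, and choose $s$ in this window with $|\omega(s)|^2\le D/T$. Throughout the window $|\theta-\theta(s)|^2\le TD$, so
$$4\mu|\theta(s)|^2\le2D+4\kappa T^2D.$$
Hence $V(t+T)\le V(s)\le CD\le C\big(V(t)-V(t+T)\big)$, and $V$ decays geometrically.

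In both cases the full transition matrix is bounded by $M_1e^{-2\lambda(t-s)}$ for some $M_1\ge1$ and $\lambda>0$. Measure $x$ in the exponential coordinates, which changes only constants. As long as $|x(s)|\le2M_1e^{-\lambda(s-t_0)}|x(t_0)|$, variation of constants and (5) give
$$|x(t)|\le\big(M_1+C_A|x(t_0)|\big)e^{-\lambda(t-t_0)}|x(t_0)| .$$
For small $\rho$, the assumed bound therefore persists for all time. ∎

### D. Proof of Lemma 5

For constant gains $K_{ij}$, the linearization is $J\ddot\theta+k_\omega\dot\theta=-\Gamma\theta$, where
$$(\Gamma\theta)_i=\sum_{j\in\mathcal N_i}K_{ij}P_{ij}(\theta_i-\theta_j).$$
As the gains range over all real matrices, the matrices $\Gamma$ form a linear space $\mathcal A$.

For $v\in\mathbb R^3$, let $v_{[i]}\in\mathbb R^{3|\mathcal B|}$ be $v$ placed in the coordinates of agent $i$, with $v_{[j]}=0$ for $j\notin\mathcal B$. Let $Y_i$ be the span of the vectors $v_{[i]}-v_{[j]}$ with $j\in\mathcal N_i$ and $v\perp b_{ij}$. Then $\mathcal A$ is spanned by the matrices $a_{[i]}z^\top$ with $a\in\mathbb R^3$ and $z\in Y_i$. By (E) and Lemma 1(iii), the spaces $Y_i$ together span $\mathbb R^{3|\mathcal B|}$.

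Let $\mathfrak g$ be the Lie algebra generated by $\mathcal A$. Call $z$ *available to $i$* if $a_{[i]}z^\top\in\mathfrak g$ for all $a$. Suppose $(i,j)$ is an edge of the block and $z$ is available to $j$. Choose a unit vector $v\perp b_{ij}$ with $v_{[i]}\perp z$, and put $w=v_{[i]}-v_{[j]}\in Y_i$. Then
$$[v_{[j]}z^\top,\ v_{[i]}w^\top]=v_{[i]}z^\top,\qquad [a_{[i]}w^\top,\ v_{[i]}z^\top]=a_{[i]}z^\top-(z\cdot a_{[i]})\,v_{[i]}w^\top .$$
So $z$ is available to $i$. By strong connectivity, $\mathfrak g$ is the full matrix algebra.

By the Chow–Rashevskii theorem, every matrix of positive determinant, in particular $I/2$, is a finite product of exponentials of elements of $\mathcal A$. By continuity, there are $\Gamma_1,\dots,\Gamma_m\in\mathcal A$ with rational gains such that
$$\Pi=e^{-\Gamma_m/k_\omega}\cdots e^{-\Gamma_1/k_\omega}$$
has spectral radius less than 1.

Apply $\Gamma_1/N,\dots,\Gamma_m/N$ periodically, each for $N$ time units. With $\vartheta=\theta+J\omega/k_\omega$, the $l$-th phase reads
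$$\dot\vartheta=-\frac{\Gamma_l(\vartheta-J\omega/k_\omega)}{k_\omega N},\qquad J\dot\omega=-k_\omega\omega-\frac{\Gamma_l\theta}{N}.$$
Over one period, solutions are bounded uniformly in $N$ by Grönwall's inequality, and $\omega=O(e^{-ct}+1/N)$. As $N\to\infty$, the period map therefore tends to $(\vartheta,\omega)\mapsto(\Pi\vartheta,0)$. For large $N$, its spectral radius is less than 1 and the gains have norm at most 1. ∎

### E. Proof of Theorem 3

We show by induction over the blocks that, almost surely, each block redraws finitely often, its state tends to alignment, and its orientation errors are square integrable. By (3), all angular velocities obey a deterministic bound.

Fix a block $\mathcal B$ and condition on the earlier blocks, which evolve independently of its draws. Their error $y=\sum\|R_j-I\|$ tends to zero and lies in $L^2$.

*Claim.* There are $p>0$ and $t_*$ with the following property. Given the history up to a redraw in $\mathcal B$ at a time after $t_*$, excluding the value drawn, the block makes only finitely many further redraws with probability at least $p$.

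Call an agent *searching* if its gains vanish and $f_i\ne0$. We prove the claim in three steps, each of uniformly positive conditional probability.

*Step 1: all agents become searching.* Suppose $j$ is redrawing and $(i,j)$ is an edge of the block. Let $j$ draw zero gains and one of the six vectors $f=\pm u_k$. Follow the motion for one time unit without redraws. We show that $\int r_i\ge c$ for some $f$. This is clear if $f_i\ne0$, so suppose $f_i=0$.

The curve $z_f=R_j^\top b_{ij}$ depends only on $f$ and on the initial state of $j$. Its initial second derivative depends on $f$ through the term $z_f\times J_j^{-1}f$, so the six curves do not all coincide. The possible states of $j$ lie in a compact set, so two of the curves are at $L^2$ distance at least some uniform $c_0>0$.

Let $z$ be the curve $R_i^\top b_{ij}$ that agent $i$ would produce under damping alone. It does not depend on $f$. The remaining torque of $i$ is $O(\sqrt{\Phi_i})$, and along the actual motion $|z_f-R_i^\top b_{ij}|^2\le2\Phi_i/k_{ij}$. Grönwall's inequality gives
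$$\|z_f-z\|_{L^2}^2\le C\int\Phi_i\,dt .$$
For some $f$ the left side is at least $c_0^2/4$, as required.

All rates are bounded. So, with uniformly positive probability, $j$ becomes searching and the next redraw in the block is made by $i$. Repeat this along a walk of length at most $n^2$ that follows edges backwards and visits all of $\mathcal B$. Let the last agent also draw a searching parameter.

*Step 2: the block approaches alignment and draws $K^*$.* Searching agents are decoupled. Under the feedback $f_i=-q_i$, inequality (2) gives
$$\frac{d}{dt}(W_i-2\eta_i)\le-\tfrac12k_\omega|\omega_i|^2-\chi|q_i|^2 .$$
Sum over $\mathcal B$ and integrate. For any $\rho>0$, the block is within $\rho/2$ of alignment after a time between 1 and a uniform constant. The input is uniformly Lipschitz and bounded by 1.

A searching agent redraws at a rate in $[1,1+2\kappa]$. The cell construction of Appendix B therefore applies, with zero gains and with the $f_i$ taken from a sufficiently fine finite set of nonzero rational vectors. In the last cell, require every agent to draw $f_i=0$ and the schedules $K^*_{ij}$ of Lemma 5. With uniformly positive probability, the block ends within $\rho$ of alignment with these parameters.

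*Step 3: no further redraw occurs.* Without redraws, the block is an exponentially stable periodic linear system, perturbed by quadratic terms and by an input $O(y)$. Choose $\rho$ small. Choose $t_*$ so that $y\le\rho$ after $t_*$ and $\int_{t_*}^\infty y^2\le1$. A quadratic Lyapunov function shows that the state stays small and has bounded $L^2$ norm. Hence $\int^\infty\sum_{i\in\mathcal B}r_i\le C$, and no redraw occurs with probability at least $e^{-C}$. This proves the claim.

Let $\Omega_0$ be the event that $\mathcal B$ redraws finitely often, and let $\mathcal F_m$ be the history up to its $m$-th redraw, as in the claim. By Lévy's zero-one law, $\mathbb P(\Omega_0\mid\mathcal F_m)\to\mathbf 1_{\Omega_0}$ almost surely. Outside $\Omega_0$ the redraw times tend to infinity, so the claim makes this limit at least $p$. Hence $\mathbb P(\Omega_0)=1$.

A counting process with finitely many jumps has finite integrated rate, almost surely. So $f_i=0$ eventually, and $\int_0^\infty\Phi_i\,dt<\infty$. By (E),
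$$\sum_{i\in\mathcal B}\|R_i-I\|^2\le C\sum_{i\in\mathcal B}\Phi_i+Cy^2 .$$
The left side is thus integrable and Lipschitz in time, so it tends to zero. Finally, (3) gives $\omega_i\to0$, which completes the induction. ∎
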